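# Sparse recovery of $k$-body Hamiltonians in tilted frames, with measurement count and decoding time polynomial in $k$

Claude

*Autonomous unpublished manuscript*

The Hamiltonian of a quantum device can be inferred from its dynamics at the Heisenberg limit, with a total evolution time inversely proportional to the error [1, 2]. If each interaction involves at most $k$ of the $n$ qubits, and only a few unknown interactions are strong, this inference becomes a problem of compressed sensing [3].

We study how its cost depends on the body order $k$. Let $\mu$ be the vector of Pauli coefficients, and let $\mu_s$ keep its $s$ entries of largest magnitude. The goal is an estimate $\hat\mu$ with the instance-optimal, or $\ell_2/\ell_2$, guarantee

$$\|\mu-\hat\mu\|_2^2\le(1+\varepsilon)\|\mu-\mu_s\|_2^2+\epsilon_H^2. \tag{1}$$

The costs are the number of experiments, the decoding time and the total evolution time $T$. Throughout, $\tilde O(\cdot)$ hides factors polynomial in $k$ and in the logarithms of the other parameters. It hides nothing exponential in $k$.

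Ma, Flammia, Preskill and Tong [3] learn a Hamiltonian with $M$ terms from $\tilde O(3^kM)$ non-adaptive experiments, with $T=\tilde O(9^kM/\epsilon_H)$. Schreiber and Eisert [4], whose work is closest to ours, made the decoder sublinear and obtained an $\ell_2/\ell_2$ guarantee from $\tilde O(9^ks/\varepsilon)$ experiments. For $M$ terms they need $\tilde O(3^kM)$ experiments and decoding time, and $T=\tilde O(3^{3k/2}M/\epsilon_H)$. For fixed $k$, Shin and Tong [5] reach $T=\tilde O(M/\epsilon_H)$ with much less frequent control, and prove a lower bound $\Omega_k(M^{1-1/(2k)}/\epsilon_H)$ at high precision. Abbas et al. [6] learn exactly sparse Hamiltonians of any body order from $\tilde O(M)$ experiments. Their protocol is adaptive, and its evolution time for $\ell_2$ error is $\tilde O(M^{3/2}/\epsilon_H)$.

The exponential factors in Refs. [3, 4] have a common origin. A random product of Pauli bases sees a given weight-$k$ term with probability $3^{-k}$, so exponentially many bases must be measured and merged. Ref. [4] asks whether this coverage cost, and the resulting overhead in $T$, can be lowered.

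**Our contribution.** We replace the Pauli bases by tilted product frames, which see all terms at once. The protocol is non-adaptive and uses GHZ-type probes, fast single-qubit pulses and one output bit per experiment. The only change to the access model of Ref. [4] is that the local axes of probes, pulses and readout need not be coordinate axes. For $k$-body Hamiltonians with a known norm bound we prove the following.

1. The guarantee (1) holds with $\tilde O(s/\varepsilon)$ experiments and decoding time. The factor $9^k$ is thus replaced by a polynomial in $k$. The evolution time is $\tilde O((1+\sqrt2)^k s/(\varepsilon\epsilon_H))$.
2. A Hamiltonian with at most $M$ terms is learned with $\tilde O(M)$ experiments and decoding time, and $T=\tilde O(3^{k/2}M/\epsilon_H)$. The exponential overhead is the cube root of that in Ref. [4].
3. For $M\ge3^k$, $n\ge M/2$ and small $\epsilon_H$, every non-adaptive protocol with one-bit outcomes needs $\Omega(M)$ experiments and $T=\Omega(3^{k/2}M/\epsilon_H)$, whatever its controls and ancillas. The second result is therefore optimal in this class, up to the hidden factors. The base $\sqrt3$ is also optimal for non-adaptive protocols with single-qubit pulses and arbitrary probes and measurements.

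For general approximately sparse Hamiltonians we do not close the gap between the bases $\sqrt3$ and $1+\sqrt2$. We claim no optimality for $M<3^k$, where the adaptive protocol of Ref. [6] has the smaller time bound.

## I. Setting and access model

Let $n\ge2$ and $1\le k\le n$. Write $\mathcal P_n^{(k)}$ for the non-identity Pauli strings $P$ of weight $|P|\le k$. The Hamiltonian is

$$H=\sum_{P\in\mathcal P_n^{(k)}}\mu_PP,\qquad \|H\|\le\Lambda,$$

with $k$ and $\Lambda$ known. A *frame* $w=(w_1,\dots,w_n)$ is a list of unit vectors in $\mathbb R^3$. The product state $|w\rangle$ with these Bloch vectors has energy

$$E(w)=\sum_P\mu_P\prod_{i\in\operatorname{supp}P}w_{i,P_i}, \tag{2}$$

where $P_i\in\{x,y,z\}$ is the letter of $P$ on qubit $i$. For $b\in\mathbb F_2^n$, let $w^b$ be the frame in which $w_i$ is reversed whenever $b_i=1$. A *frequency query* returns an estimate of

$$\Delta(w,b)=E(w)-E(w^b).$$

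Sect. VI implements these queries by phase estimation. As in Ref. [4], decoding time counts arithmetic operations on the data and excludes the cost of driving the device. The letter $C$ denotes absolute constants.

The queries of Refs. [3, 4] are those in which every $w_i$ lies on a coordinate axis. Such a query depends on at most one of the $3^k$ strings with support $\{1,\dots,k\}$. Hence $\Omega(3^k)$ of them are needed just to distinguish $H=0$ from an unknown string of this kind. Removing the exponential factor from the query count requires other frames.

## II. A tilted measurement primitive

We turn the whole Hamiltonian into one Walsh signal with short labels. Encoding a Pauli expansion as a function on the Boolean cube through product states is an idea of Volberg and Zhang [7], whose encoding damps a term by $3^{-|P|}$; see also Ref. [8]. We use two encodings. Pure states at the magic angle damp a term by $3^{-|P|/2}$. Analytic continuation to a complex Bloch vector removes the damping altogether.

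Put $\ell=k\lceil\log_2(3n+1)\rceil$, and let $\Gamma\in\mathbb F_2^{\ell\times3n}$ be the parity-check matrix of a shortened binary BCH code of designed distance $2k+1$. The map $\Gamma$ is injective on vectors of weight at most $k$, and the support of such a vector can be computed from its image in time $\operatorname{poly}(k,\log n)$ [9, 10]. Let $\Gamma_0$ consist of the first $n$ columns of $\Gamma$.

Let $\operatorname{ind}P\in\mathbb F_2^{3n}$ be the indicator of the pairs $(i,P_i)$ with $i\in\operatorname{supp}P$, and regard $\operatorname{supp}P$ as a vector in $\mathbb F_2^n$. With $m=2\ell$, each $P$ receives two labels in $\mathbb F_2^m$,

$$c_P=(\Gamma\operatorname{ind}P,\;0),\qquad c_P'=(\Gamma\operatorname{ind}P,\;\Gamma_0\operatorname{supp}P).$$

All these labels are distinct, because the first block determines $P$ and $\Gamma_0\operatorname{supp}P\ne0$.

Our frames are obtained by sign changes from the great circle

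$$\omega(\theta)=\Big(\frac{\cos\theta}{\sqrt2},\frac{\cos\theta}{\sqrt2},\sin\theta\Big).$$

For $g=(g',g'')\in\mathbb F_2^{\ell}\times\mathbb F_2^\ell$, let $\Delta_g(\theta)=\Delta(w,b)$ with

$$w_{i,\alpha}=(-1)^{(\Gamma^Tg')_{(i,\alpha)}}\,\omega_\alpha(\theta),\qquad b=\Gamma_0^Tg''.$$

Write $\chi_g(c)=(-1)^{g\cdot c}$ and $\omega^P=\prod_{i\in\operatorname{supp}P}\omega_{P_i}$. Eq. (2) gives

$$\Delta_g(\theta)=\sum_P\mu_P\,\omega(\theta)^P\,\big(\chi_g(c_P)-\chi_g(c_P')\big). \tag{3}$$

Given real weights $d_P$, define a signal $x$ and its Walsh transform $F$ by

$$x_{c_P}=d_P\mu_P,\qquad x_{c'_P}=-d_P\mu_P,\qquad F(g)=\sum_{c\in\mathbb F_2^m}x_c\chi_g(c), \tag{4}$$

with all other entries of $x$ equal to zero.

**Lemma 1 (Two encodings).**

*(a) Let $d_P=(\operatorname{Re}+\operatorname{Im})\,i^{z(P)}\in\{\pm1\}$, where $z(P)$ counts the letters $z$ in $P$. Then $F(g)$ is a fixed real linear combination of the $2k+1$ values $\Delta_g(\theta_j)$, where $\theta_j=2\pi j/(2k+1)$. If their errors have mean square $\rho^2$, the resulting value of $F(g)$ has squared error at most $(1+\sqrt2)^{2k+1}\rho^2$.*

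*(b) Let $d_P=3^{-|P|/2}$. Then $F(g)=\Delta_g(\theta_*)$ for $\theta_*=\arcsin(1/\sqrt3)$.*

*Proof.* Part (b) follows from Eq. (3) and $\omega(\theta_*)=(1,1,1)/\sqrt3$.

For (a), let $y=\ln(1+\sqrt2)$. Then $\cosh y=\sqrt2$ and $\sinh y=1$, so

$$\omega(iy)=(1,1,i).$$

By Eq. (3), $\Delta_g$ is a trigonometric polynomial of degree at most $k$, and its continuation satisfies $(\operatorname{Re}+\operatorname{Im})\Delta_g(iy)=F(g)$. For $f\in\mathbb R^{2k+1}$ set

$$\hat f_p=\frac1{2k+1}\sum_{j=0}^{2k}f_je^{-ip\theta_j},\qquad \mathcal C(f)=(\operatorname{Re}+\operatorname{Im})\sum_{p=-k}^ke^{-py}\hat f_p.$$

If $f_j=\Delta_g(\theta_j)$, the $\hat f_p$ are the Fourier coefficients of $\Delta_g$, so $\mathcal C(f)=F(g)$. For an error vector $\xi$, Cauchy–Schwarz and Parseval's identity give

$$\mathcal C(\xi)^2\le2\sum_{p=-k}^ke^{-2py}\sum_{p=-k}^k|\hat\xi_p|^2\le\frac{2e^{2ky}}{1-e^{-2y}}\,\rho^2=(1+\sqrt2)^{2k+1}\rho^2.\qquad\square$$

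Encoding (b) is less sensitive to noise, but it amplifies small terms of low weight relative to large terms of high weight. Encoding (a) treats all weights equally, which is what Eq. (1) calls for.

## III. Identification and estimation

We recover $x$ from noisy values of $F$ by combining signed hashing [11], subsampled Walsh–Hadamard transforms [12] and identification by an error-correcting code [13]. These are also the tools of Ref. [4]. We perform identification and estimation in a single voting stage, so that the noise in a bucket is charged to at most three labels.

There is an absolute constant $\gamma\in(0,1)$ such that, for every $m$, some binary linear code $c\mapsto(g_1\cdot c,\dots,g_L\cdot c)$ on $\mathbb F_2^m$ has length $L=O(m)$ and corrects $\gamma L$ errors. It can be constructed and decoded in time $\operatorname{poly}(m)$ [14].

Let $B\ge2$ be a power of two and let $R$ be odd. In each of $R$ independent repetitions, draw a *sketch*, consisting of a uniformly random linear map $h:\mathbb F_2^m\to\mathbb F_2^{\log_2B}$ and an independent uniform shift $a\in\mathbb F_2^m$. Query $F(a+g_j+h^Tu)$ for all $j$ and $u$. Orthogonality of characters gives

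$$Y_j(v):=\frac1B\sum_u(-1)^{u\cdot v}F(a+g_j+h^Tu)=\sum_{c:\,hc=v}x_c\chi_{a+g_j}(c). \tag{5}$$

Fast transforms of the noisy answers yield $\tilde Y_j(v)=Y_j(v)+e_j(v)$.

For each bucket $v$, run the decoder on the bit string that records which $\tilde Y_j(v)$ are negative, and also on its complement. Any output $c$ with $hc=v$ is *nominated*. In this repetition a nominated label receives the vote

$$\frac1L\sum_{j=1}^L\chi_{a+g_j}(c)\,\tilde Y_j(hc),$$

and every other label receives the vote $0$. The estimate $\hat x_c$ is the median of the $R$ votes for $c$.

The algorithm makes $BLR$ non-adaptive queries. Only the at most $2BR$ nominations need to be stored and sorted, so it runs in time $BR\operatorname{poly}(m,\log B,\log R)$.

## IV. Recovery guarantee for a Walsh signal

Let $\rho_F^2$ be the mean of the squared errors over all $BLR$ answers. The errors may be biased and correlated. We call them *nonanticipating* if, for every $r$, the sketches after repetition $r$ are independent of the sketches and errors of the first $r$ repetitions.

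**Theorem 1 (Walsh recovery).** *Fix $x\in\mathbb R^{\mathbb F_2^m}$, a set $S$ of at most $B/100$ labels, and $\delta\in(0,1/2)$. Let $\tau=\|x_{S^c}\|_2$. Suppose either that the errors are nonanticipating and $R\ge C\log(B/\delta)$, or that they are arbitrary and $R\ge C(m+\log(1/\delta))$. Then, with probability at least $1-\delta$, there is a vector $\zeta$ with $\|\zeta\|_2\le C\rho_F$ such that*

$$|\hat x_c-x_c|\le C\tau/\sqrt B+\zeta_c\qquad\text{for all }c. \tag{6}$$

*Proof.* Put $\eta=10\tau/\sqrt B$ and $A=S\cup\{c:|x_c|>\eta\}$. At most $B/100$ labels outside $S$ have $|x_c|>\eta$, so $|A|\le B/50$.

*Good repetitions.* For a fixed label $c$ and one repetition, let

$$J_j=\sum_{c'\notin A,\ c'\ne c,\ hc'=hc}x_{c'}\chi_{a+g_j}(c').$$

Call the repetition *good* for $c$ if no label of $A\setminus\{c\}$ lies in the bucket $hc$, and $L^{-1}\sum_jJ_j^2\le\eta^2$. This depends only on the sketch. Distinct labels collide with probability $1/B$, and averaging over $a$ removes cross terms. Thus $\mathbb E J_j^2\le\tau^2/B=\eta^2/100$. By a union bound and Markov's inequality, the repetition fails to be good with probability at most $1/50+1/100=0.03$.

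*Charging the noise.* In repetition $r$, define $\nu_r(v)\ge0$ by $\nu_r(v)^2=L^{-1}\sum_je_j(v)^2$. Parseval's identity applied to Eq. (5) gives

$$\frac1R\sum_{r,v}\nu_r(v)^2=\rho_F^2.$$

Define the charge $\pi_r(c)=\nu_r(h_rc)$ if $c$ is nominated in repetition $r$, or if $c\in A$ and $r$ is good for $c$. Otherwise set $\pi_r(c)=0$. A bucket is charged to at most two labels of the first kind and one of the second. With $\bar\pi_c=(R^{-1}\sum_r\pi_r(c)^2)^{1/2}$, it follows that

$$\sum_c\bar\pi_c^2\le3\rho_F^2. \tag{7}$$

*Accurate votes.* Call the vote for $c$ in repetition $r$ *accurate* if it differs from $x_c$ by at most $(\eta+\pi_r(c))/\sqrt\gamma$. If $c\notin A$ is not nominated, its vote is accurate because $|x_c|\le\eta$.

We claim that the vote is also accurate whenever $r$ is good for $c$. In that case $\tilde Y_j(h_rc)$ equals $x_c\chi_{a+g_j}(c)$ plus a perturbation whose root mean square over $j$ is at most $\eta+\nu_r(h_rc)$. If $c$ is nominated, the same quantity bounds the error of its vote, as required.

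If $\sqrt\gamma|x_c|>\eta+\nu_r(h_rc)$, the perturbation reaches $|x_c|$ in magnitude for fewer than $\gamma L$ indices. The sign string or its complement is then within distance $\gamma L$ of the codeword of $c$, so $c$ is nominated. Hence a label $c\in A$ that is not nominated has $|x_c|\le(\eta+\pi_r(c))/\sqrt\gamma$. This proves the claim.

*Most votes are accurate.* By Hoeffding's inequality, for a fixed label and at most $R$ fresh sketches, the probability that $R/8$ or more are not good is at most $e^{-R/60}$.

For arbitrary errors, take a union bound over all $2^m$ labels.

For nonanticipating errors, take a union bound over $A$ and over the $2BR$ decoder calls. For a call in repetition $r$, condition on the first $r$ repetitions. This fixes the nominated label, if there is one, and the estimate applies to the later repetitions. A label outside $A$ then has accurate votes before its first nomination, and fewer than $R/8$ inaccurate votes after it. The failure probability is at most $(B+2BR)e^{-R/60}$.

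In both cases, with probability at least $1-\delta$, every label has at most $R/8+1\le R/4$ inaccurate votes.

*The median.* Fewer than $R/4$ repetitions have $\pi_r(c)>2\bar\pi_c$. More than half of the votes for $c$ therefore lie within $(\eta+2\bar\pi_c)/\sqrt\gamma$ of $x_c$, and so does their median. Eq. (7) completes the proof with $\zeta_c=2\bar\pi_c/\sqrt\gamma$. $\square$

As in Ref. [4], the signal is fixed before the sketches are drawn. With the second choice of $R$, however, the errors may be chosen with knowledge of every sketch.

## V. From the Walsh signal to $k$-body Hamiltonians

Run the algorithm on the signal (4), using either encoding of Lemma 1, and set $\tilde\mu_P=\hat x_{c_P}/d_P$. To list the nonzero entries of $\tilde\mu$, apply the BCH decoder to the labels in the support of $\hat x$, and discard those that re-encoding shows not to be of the form $c_P$. The output $\hat\mu$ keeps the $2s$ entries of $\tilde\mu$ of largest magnitude.

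**Theorem 2 (Full Hamiltonian recovery).** *Let $\mu$ be supported on $\mathcal P_n^{(k)}$, let $s\ge1$, and let $\varepsilon,\delta\in(0,1/2)$. Suppose the frequency queries have nonanticipating errors, and let $\rho^2$ be their mean square. For suitable $B=O(s/\varepsilon)$ and $R=O(\log(s/(\varepsilon\delta)))$, each of the following holds with probability at least $1-\delta$.*

*(a) With encoding (a), the protocol makes $Q=O(s\varepsilon^{-1}k^2R\log n)$ frequency queries, and*

$$\|\mu-\hat\mu\|_2^2\le(1+\varepsilon)\|\mu-\mu_s\|_2^2+C(1+\sqrt2)^{2k}\rho^2. \tag{8}$$

*(b) With encoding (b), it makes $Q=O(s\varepsilon^{-1}kR\log n)$ frequency queries, and*

$$\|\mu-\hat\mu\|_2^2\le\|\mu-\mu_s\|_2^2+\varepsilon\sum_P3^{k-|P|}(\mu-\mu_s)_P^2+C\,3^k\rho^2. \tag{9}$$

*In both cases the queries are non-adaptive, $\hat\mu$ is $2s$-sparse, and the decoding time is $\tilde O(s/\varepsilon)$. With a suitable $R=O(k\log n+\log(1/\delta))$, the statements hold for arbitrary errors.*

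*Proof.* We may assume $s\le|\mathcal P_n^{(k)}|$. Let $S$ index the $s$ entries kept by $\mu_s$, let $U$ index the entries kept by $\hat\mu$, and write $e=\tilde\mu-\mu$. We first show that

$$\|\mu-\hat\mu\|_2^2\le\|\mu-\mu_s\|_2^2+4\|e_{S\cup U}\|_2^2. \tag{10}$$

If $|\mathcal P_n^{(k)}|\le2s$, then $\hat\mu=\tilde\mu$ and this is immediate. Otherwise take $|U|=2s$, including zero entries if necessary. Then $|U\setminus S|=s+|S\setminus U|\ge2|S\setminus U|$. The choice of $U$ gives $\|\tilde\mu_{S\setminus U}\|_2\le\|\tilde\mu_{U\setminus S}\|_2/\sqrt2$, so

$$\|\mu_{S\setminus U}\|_2\le\tfrac1{\sqrt2}\|\mu_{U\setminus S}\|_2+\Big(\tfrac1{\sqrt2}\|e_{U\setminus S}\|_2+\|e_{S\setminus U}\|_2\Big).$$

Squaring and applying Cauchy–Schwarz twice yields

$$\|\mu_{S\setminus U}\|_2^2\le\|\mu_{U\setminus S}\|_2^2+3\|e_{S\cup U}\|_2^2.$$

Eq. (10) now follows from the identity

$$\|\mu-\hat\mu\|_2^2=\|e_U\|_2^2+\|\mu-\mu_s\|_2^2+\|\mu_{S\setminus U}\|_2^2-\|\mu_{U\setminus S}\|_2^2.$$

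Next apply Theorem 1 to the $2s$ labels $c_P,c_P'$ with $P\in S$. Here $\tau^2=2\sum_{P\notin S}d_P^2\mu_P^2$. Let $D=\max_P|d_P|^{-1}$. Since $|S\cup U|\le3s$, Eq. (6) gives

$$4\|e_{S\cup U}\|_2^2\le CD^2\Big(\frac{s\tau^2}{B}+\rho_F^2\Big)\le\varepsilon D^2\sum_{P\notin S}d_P^2\mu_P^2+CD^2\rho_F^2,$$

provided $B$ is at least a sufficiently large constant times $s/\varepsilon$.

For encoding (a), $D=|d_P|=1$ and $\rho_F^2\le(1+\sqrt2)^{2k+1}\rho^2$. For encoding (b), $D^2=3^k$, $d_P^2=3^{-|P|}$ and $\rho_F=\rho$. Substituting into Eq. (10) proves Eqs. (8) and (9). The query counts are $(2k+1)BLR$ and $BLR$, with $L=O(k\log n)$. At most $2BR$ BCH decodings are added to the running time of Sect. III. $\square$

Eq. (8) removes the factor $9^k$ from the query count in Theorem 2 of Ref. [4]. In exchange, it asks for more precise queries, since the residual term there is a sum over $\tilde O(3^k)$ bases. If the precision is to stay comparable, one can use Eq. (9) with $3^{-k}\varepsilon$ in place of $\varepsilon$. This gives the tail factor $1+\varepsilon$ and the residual $C3^k\rho^2$ from $\tilde O(3^ks/\varepsilon)$ queries.

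## VI. Resource requirements

Frequency queries are implemented by Hamiltonian reshaping [1, 3] and robust phase estimation [15]. We include the argument to confirm that it works in any frame.

**Lemma 2 (Cost of a query).** *Let $0<\sigma\le\Lambda$, $\delta'\in(0,1/2)$ and $J=1+\lceil\log_2(\Lambda/\sigma)\rceil$. One can estimate $\Delta(w,b)$ to within $\sigma$, with probability at least $1-\delta'$, using $O(J\log(J/\delta'))$ independent non-adaptive experiments with outcomes $\pm1$. Their total evolution time is $O(\sigma^{-1}\log(J/\delta'))$. This remains true if preparation and measurement errors shift the mean of each outcome by up to $1/12$.*

*Proof.* Write $\Delta=\Delta(w,b)$. If $b=0$, then $\Delta=0$. Otherwise, let $Z_i'=w_{i,x}X_i+w_{i,y}Y_i+w_{i,z}Z_i$ and complete it to a Pauli triple $X_i',Y_i',Z_i'$. Averaging $H$ over conjugation by all products of the $Z'_i$ leaves its diagonal part $\bar H$. The eigenvalue of $\bar H$ on $|w^b\rangle$ is $E(w^b)$.

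Split an evolution of length $t$ into $K=\lceil48\Lambda^2t^2\rceil$ equal steps, and conjugate each by an independent uniformly random product of the $Z_i'$. The averaged step and the corresponding step under $\bar H$ agree to first order. Each has a remainder of at most $2\Lambda^2(t/K)^2$ in trace norm. The total error is therefore at most $4\Lambda^2t^2/K\le1/12$.

Let $X'=\prod_{i:b_i=1}X_i'$. Under $\bar H$, the GHZ-type state $(1+X')|w\rangle/\sqrt2$ acquires the relative phase $\Delta t$. The observable $X'$ then has mean $\cos\Delta t$, and replacing one of its factors by $Y_i'$ gives mean $\sin\Delta t$. The total bias is at most $1/6$. Thus $O(\log(J/\delta'))$ experiments estimate both means to within $1/3$, except with probability $\delta'/J$. This determines $\Delta t$ modulo $2\pi$ to within $\arcsin(\sqrt2/3)<\pi/6$.

Do this for $t_j=2^j\pi/(6\Lambda)$, $0\le j<J$. Start from the estimate $0$, whose error is at most $2\Lambda=\pi/(3t_0)$. At stage $j$, move to the nearest value consistent with the measured phase. An error of at most $\pi/(3t_j)$ becomes at most $\pi/(6t_j)=\pi/(3t_{j+1})$. The final error is at most $\Lambda/2^{J-1}\le\sigma$, and $\sum_jt_j=O(1/\sigma)$. $\square$

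**Corollary (Resources).** *Let $H$ be $k$-body with $\|H\|\le\Lambda$, and let $0<\epsilon_H\le\Lambda$ and $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, a non-adaptive protocol with one-bit outcomes achieves Eq. (1), using $\tilde O(s/\varepsilon)$ experiments and decoding time and*

$$T=\tilde O\Big(\frac{(1+\sqrt2)^k\,s}{\varepsilon\,\epsilon_H}\Big). \tag{11}$$

*If $H$ is known to have at most $M$ terms, such a protocol achieves $\|\mu-\hat\mu\|_2\le\epsilon_H$, using $\tilde O(M)$ experiments and decoding time and*

$$T=\tilde O\Big(\frac{3^{k/2}M}{\epsilon_H}\Big). \tag{12}$$

*Proof.* For the first statement use Theorem 2(a) and put $\alpha=1+\sqrt2$. For the second use Theorem 2(b) with $s=M$ and $\varepsilon=1/4$, and put $\alpha=\sqrt3$. In both cases take failure probability $\delta/2$.

Answer each query by Lemma 2, with $\delta'=\delta/(2Q)$ and $\sigma=\alpha^{-k}\epsilon_H/C$. The queries use independent experiments, so their errors are nonanticipating. With probability at least $1-\delta/2$ we have $\rho\le\sigma$, which makes the residual term at most $\epsilon_H^2$.

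Here $J=O(k+\log(\Lambda/\epsilon_H))$. There are $O(QJ\log(QJ/\delta))$ experiments, and $T=O(\alpha^kQ\log(QJ/\delta)/\epsilon_H)$. $\square$

## VII. Lower bounds for non-adaptive protocols

We now allow general experiments. A *non-adaptive protocol* draws a random seed that fixes a finite list of experiments and the decoder. Each experiment prepares a state of the system and of finitely many ancillas, alternates evolutions under $H$ with known operations, and ends in a measurement with finitely many outcomes. No information passes between experiments. Costs are bounded uniformly over the seed.

**Theorem 3 (Optimality of the base $\sqrt3$).** *Let $0<\epsilon_H\le M^{-3/2}/320$. Suppose a non-adaptive protocol achieves $\|\mu-\hat\mu\|_2\le\epsilon_H$, with probability at least $2/3$, for every $k$-body Hamiltonian with at most $M$ terms and $\|\mu\|_2\le1$. The following bounds hold with absolute implied constants.*

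*(a) If $M\ge3^k$, $n\ge M/2$, and each experiment outputs at most $q\ge1$ bits, then the protocol uses $\Omega(M/q)$ experiments and*

$$T=\Omega\Big(\frac{3^{k/2}M}{\sqrt q\,\epsilon_H}\Big).$$

*(b) If $M\ge(3k^2)^k$, $n\ge kM^{1/k}/3$, and the operations between evolutions are products of single-qubit unitaries, then, for arbitrary probes and measurements,*

$$T=\Omega\Big(\frac{3^{k/2}M^{1-1/(2k)}}{\sqrt k\,\epsilon_H}\Big).$$

The Corollary applies to this class with $\Lambda=\sqrt M$, and Eq. (12) matches part (a) for $q=1$. At $M=(3k^2)^k$ and $n=k^3$, part (b) reads $\Omega(3^{k/2}M/(k^{3/2}\epsilon_H))$, which again matches Eq. (12).

The proof bounds the information gained per unit of evolution time. It adapts the band-limitation argument of Ref. [16] and the use of logarithmic Sobolev inequalities to bound mutual information [17]. Information is measured in nats.

**Lemma 3.** *Consider a protocol as in the first paragraph of Theorem 3. Let $\mathcal F\subseteq\mathcal P_n^{(k)}$ have size $1\le N\le M$, and suppose that*

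$$\Big\|\sum_{P\in\mathcal F}v_PP\Big\|\le\kappa\|v\|_2\qquad\text{for all real }v.$$

*Suppose also that, for every seed and every distribution of $\mu\in\mathbb R^{\mathcal F}$, each outcome has mutual information at most $\beta$ with $\mu$, where $\beta\ge\ln2$. Then the protocol uses at least $N/(3\beta)$ experiments, and*

$$T\ge\frac{N^{3/2}}{85\,\kappa\sqrt\beta\,\epsilon_H}.$$

*Proof. The prior.* Put $a=32\sqrt N$. Let $\varphi_1$ be the real even function of unit $L^2$ norm whose Fourier transform is proportional to $\cos(\pi p/(2a))$ on $[-a,a]$ and vanishes elsewhere. Plancherel's theorem gives $\int u^2\varphi_1(u)^2du=\pi^2/(4a^2)$. Put $\varphi=\varphi_1^{\otimes N}$ and draw

$$\mu=\mu^0+\sigma G,\qquad\sigma=\frac{10\epsilon_H}{\sqrt N}\le\frac1{32N^2},$$

where $\mu^0$ has density $\varphi^2$ and $G$ is an independent standard Gaussian vector. By Markov's inequality, each of the two summands has norm above $1/2$ with probability less than $0.01$. The protocol therefore succeeds with probability at least $0.6$. Let $\mathcal Z$ consist of $\mu^0$ and the seed, and let $Y$ be the list of outcomes.

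*Information needed.* Success means that $G$ lies in a ball of radius $\sqrt N/10$ determined by $(Y,\mathcal Z)$. A ball of radius $r$ has volume at most $(2\pi er^2/N)^{N/2}$, so this ball has Gaussian measure at most $(\sqrt e/10)^N$. Apply data processing for relative entropy to the success event, comparing $G$ with an independent copy. This gives

$$I(G;Y\mid\mathcal Z)\ge0.6\,N\ln(10/\sqrt e)-\ln2\ge N/3. \tag{13}$$

The outcomes $Y_i$ are independent given $(G,\mathcal Z)$. Hence the left side is at most $\sum_iI(G;Y_i\mid\mathcal Z)$. This already gives the bound on the number of experiments.

*Sensitivity of one experiment.* Fix the seed and an experiment of evolution time $t$. Purify it, and let $\psi(\mu)$ be the unit vector before the measurement. Write $\|\nabla\psi\|^2=\sum_{P\in\mathcal F}\|\partial_P\psi\|^2$. Duhamel's formula gives $\|\nabla\psi\|^2\le Nt^2$.

A better bound holds on average. For Hermitian $A_1,A_2$ we have $\|e^{-it(A_1+iA_2)}\|\le e^{t\|A_2\|}$. So $\psi$ extends to an entire function on $\mathbb C^N$ with $\|\psi(z)\|\le e^{\kappa t\|\operatorname{Im}z\|_2}$. Likewise, $|\varphi(z)|$ is at most a constant times $e^{W\|\operatorname{Im}z\|_2}$, with $W=a\sqrt N=32N$.

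The Paley–Wiener–Schwartz theorem [18] states that an entire function bounded by a constant times $e^{r\|\operatorname{Im}z\|_2}$ has Fourier transform supported in the ball of radius $r$. For fixed real $v$, apply it to the components of $u\mapsto\varphi(u)\psi(u+v)$. This function has unit $L^2$ norm, so Plancherel's theorem gives

$$\int\|\nabla(\varphi\psi)\|^2\,du\le(W+\kappa t)^2.$$

Since $\varphi$ is real and $\operatorname{Re}\langle\psi,\partial_P\psi\rangle=0$, the integrand equals $\|\nabla\varphi\|^2+\varphi^2\|\nabla\psi\|^2$. Averaging over $v=\sigma G$, we obtain

$$\mathbb E\|\nabla\psi(\mu)\|^2\le\min\{Nt^2,\,(W+\kappa t)^2\}. \tag{14}$$

*Information in one experiment.* Let $\{\Pi_y\}$ be the measurement. For fixed $\mu^0$, put $f_y(G)=\|\Pi_y^{1/2}\psi(\mu^0+\sigma G)\|$. The mutual information between $G$ and the outcome is $\sum_y\operatorname{Ent}(f_y^2)$, where $\operatorname{Ent}(p)=\mathbb E[p\ln p]-\mathbb E[p]\ln\mathbb E[p]$.

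The Gaussian logarithmic Sobolev inequality [19] states that $\operatorname{Ent}(f^2)\le2\,\mathbb E\|\nabla f\|^2$ for Lipschitz $f$. Moreover, $\sum_y\|\nabla f_y\|^2\le\sigma^2\|\nabla\psi\|^2$ almost everywhere. By Eq. (14), the information $I_t$ in this experiment, averaged over $\mu^0$, satisfies

$$I_t\le\min\{\beta,\;2\sigma^2Nt^2,\;2\sigma^2(W+\kappa t)^2\}.$$

If $\kappa t\ge W$, then $I_t\le\min\{\beta,8\sigma^2\kappa^2t^2\}\le\sqrt{8\beta}\,\sigma\kappa t$. If $\kappa t<W$, then $\sigma NW\le1$ and $\kappa\ge1$ give

$$I_t\le2\sigma^2NWt/\kappa\le2\sigma\kappa t\le\sqrt{8\beta}\,\sigma\kappa t.$$

Summing over the experiments and using Eq. (13) yields $N/3\le\sqrt{8\beta}\,\sigma\kappa T$. Substituting $\sigma$ proves the lemma. $\square$

The smallest possible value of $\kappa^2/N$ is the commutation index of $\mathcal F$. It was studied for $k$-body Pauli strings in Ref. [20], using the ternary-tree construction of Ref. [21]. Part (a) uses the same construction. For part (b) we show that an index of order $3^{-k}$ already occurs on $k^3$ qubits.

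*Proof of Theorem 3(a).* Place a qubit on each of the $(3^k-1)/2$ internal nodes of a complete ternary tree of depth $k$. Label the three edges below each node by $X,Y,Z$. Every path from the root to a leaf defines a Pauli string of weight $k$. Two such strings have different non-identity letters only at the node where their paths separate, so they anticommute. A real linear combination of them thus has operator norm equal to the $\ell_2$ norm of its coefficients.

Let $\mathcal F$ consist of $\lfloor M/3^k\rfloor$ copies of this family on disjoint qubits. It uses at most $M/2$ qubits and has $M/2\le N\le M$. By the triangle inequality and Cauchy–Schwarz, we may take $\kappa^2=N/3^k$. Apply Lemma 3 with $\beta=q\ln2$. $\square$

*Proof of Theorem 3(b).* Take $k$ disjoint groups of $p=\lfloor M^{1/k}/3\rfloor\ge k^2$ qubits. Let $\mathcal F$ contain all strings that act on exactly one qubit of each group and on no other qubit. Then

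$$M\ge N=(3p)^k\ge M(1+1/p)^{-k}\ge M/e.$$

The pulses are products of single-qubit unitaries, so the evolution in any experiment factorizes as $V(\mu)\otimes V'$. Here $V(\mu)$ acts on the $kp$ chosen qubits and $V'$ does not depend on $\mu$. The purified final states therefore span a space of dimension at most $4^{kp}$. By Holevo's bound we may take $\beta=kp\ln4$.

It remains to bound $\kappa$. Take two copies of any state $\varrho$, and for each qubit $i$ measure the singlet projector $\Pi_i^-$ on its two copies. Let $f_j$ be the fraction of singlets found in group $j$. Since $X\otimes X+Y\otimes Y+Z\otimes Z=1-4\Pi^-$,

$$\sum_{P\in\mathcal F}\operatorname{tr}(P\varrho)^2=p^k\,\mathbb E\prod_{j=1}^k(1-4f_j). \tag{15}$$

The probability of finding singlets on all qubits of a set $A$ is

$$2^{-|A|}\operatorname{tr}\big(\varrho_A^T\,Y^{\otimes A}\varrho_AY^{\otimes A}\big)\le2^{-|A|}.$$

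Consequently, a multilinear polynomial with nonnegative coefficients in the singlet indicators has expectation at most its expectation under independent fair bits.

For $f\in[0,1]$ and $\lambda>0$,

$$|1-4f|\le1+4\max\{f-\tfrac12,0\}\le1+\frac4{e\lambda}\,e^{\lambda(f-1/2)}.$$

The product of the right sides over $f=f_1,\dots,f_k$ is such a polynomial. Under fair bits the groups are independent, and $\mathbb E e^{\lambda(f_j-1/2)}\le e^{\lambda^2/(8p)}$. With $\lambda=2\sqrt p$ and $p\ge k^2$, Eq. (15) is thus at most

$$p^k\Big(1+\frac2{\sqrt{ep}}\Big)^k\le e^{2/\sqrt e}\,p^k\le4p^k.$$

Cauchy–Schwarz gives $|\operatorname{tr}(\varrho\sum_Pv_PP)|\le2p^{k/2}\|v\|_2$ for every state $\varrho$. We may therefore take $\kappa^2=4p^k=4N/3^k$. Lemma 3 now gives $T=\Omega(3^{k/2}N/(\sqrt{kp}\,\epsilon_H))$, which is the claim. $\square$

## VIII. Outlook

Tilted frames remove the exponential dependence on $k$ from the measurement count and the decoding time. For exactly sparse Hamiltonians, the factor $3^{k/2}$ left in the evolution time is necessary in the non-adaptive settings of Theorem 3. Two questions remain. The first is whether Eq. (1) can be achieved with base $\sqrt3$ while the number of experiments stays polynomial in $k$. Eq. (9) shows that it can when all terms of the tail have weight $k$, so the difficulty lies in the low-weight part of the tail. The second is whether adaptivity can lower the base when only single-qubit pulses are available.

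---

[1] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, *Physical Review Letters* **130**, 200403 (2023).

[2] A. Bakshi, A. Liu, A. Moitra, and E. Tang, in *Proceedings of FOCS* (2024), pp. 1037–1050.

[3] M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928 (2024).

[4] F. J. Schreiber and J. Eisert, *Learning $k$-body Hamiltonians via sublinear-time sparse recovery*, preprint.

[5] M. Shin and Y. Tong, arXiv:2609.26596 (2026).

[6] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, and P. Sinha, arXiv:2509.09813 (2025).

[7] A. Volberg and H. Zhang, arXiv:2210.14468 (2022).

[8] L. Becker, J. Slote, A. Volberg, and H. Zhang, arXiv:2509.11979 (2025).

[9] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, *SIAM Journal on Computing* **38**, 97 (2008).

[10] E. R. Berlekamp, *Mathematics of Computation* **24**, 713 (1970).

[11] M. Charikar, K. Chen, and M. Farach-Colton, in *Proceedings of ICALP* (2002), pp. 693–703.

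[12] R. Scheibler, S. Haghighatshoar, and M. Vetterli, *IEEE Transactions on Information Theory* **61**, 2115 (2015).

[13] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, *SIAM Journal on Computing* **41**, 436 (2012).

[14] J. Justesen, *IEEE Transactions on Information Theory* **18**, 652 (1972).

[15] S. Kimmel, G. H. Low, and T. J. Yoder, *Physical Review A* **92**, 062315 (2015).

[16] W. Górecki, R. Demkowicz-Dobrzański, H. M. Wiseman, and D. W. Berry, *Physical Review Letters* **124**, 030501 (2020).

[17] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, in *Proceedings of ISIT* (2019).

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1990), Theorem 7.3.1.

[19] L. Gross, *American Journal of Mathematics* **97**, 1061 (1975).

[20] E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, arXiv:2408.15699 (2024).

[21] Z. Jiang, A. Kalev, W. Mruczkiewicz, and H. Neven, *Quantum* **4**, 276 (2020).
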